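# Data informativity for convexity and contraction with polynomial bases: limits of tractable tests and near-optimal experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when measurements with bounded mean-square noise certify that an unknown polynomial of degree $D\ge2$ in $n$ variables is convex, or that an unknown polynomial vector field is contracting in the Euclidean norm. For given data on the unit ball, we show that the uncertainty alone makes this difficult, even if the least-squares estimate is $\frac12|z|^2$ or $-z$. No linear matrix inequality affine in the data matrix decides the question if $n\ge4$, or if $n=3$ and $D\ge3$. For convexity of quadratics, we construct one in all remaining dimensions. The question is co-NP-hard for every fixed $D$, and the direct sum-of-squares test of any fixed degree can require a noise bound $n^{(D-1)/4-o(1)}$ times smaller than necessary. We then let the measurement points be chosen. On every convex body, we determine the least possible noise amplification up to a factor polynomial in $D$ and independent of $n$. For fixed $D$, on the ball and on polytopes given by their vertices, an experiment that is optimal up to a constant factor can be computed in polynomial time, together with its error bound. Lastly, we show that one-shot cautious optimization with polynomial bases remains NP-hard when the noise bound may be relaxed by a factor $2^n$.

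## 1 Introduction

A property of an unknown function is guaranteed by measurements only when every function consistent with them has it. For linear models and quadratic noise bounds, this requirement is computationally almost free: the matrix S-lemma converts many model-based conditions into necessary and sufficient linear matrix inequalities (LMIs) in the data. For nonlinear models, the tractable tests for properties over a whole region are only sufficient. When such a test fails, one does not know whether to look for a better test or for better data. We address this question for polynomial bases and for two properties on which data-based optimization and control rely, convexity and contraction.

*Literature review:* Data informativity was introduced in [2], and its formulation through quadratic matrix inequalities is developed in [3]. Our starting point is the work of Eising and Cortés [1]. They give exact pointwise bounds for functions spanned by a finite basis, along with sufficient conditions for convexity and contraction. They leave open how the basis affects guarantees and computation, in particular for polynomials combined with sum-of-squares (SOS) methods. Sufficient SOS conditions for polynomial systems with noisy data appear in, e.g., [4, 5, 6].

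Deciding convexity of a *known* quartic is NP-hard [7]. We exclude this source of difficulty by making the nominal model trivial. Matrix inequalities with general ellipsoidal uncertainty are also NP-hard, and have relaxations that lose the square root of the dimension [8, 9]. The ellipsoids generated by data are special, however, since their shapes are inverses of moment matrices. Our negative results transfer to these ellipsoids three deep theorems, on semidefinite representability [10], the $2\to4$ norm [11], and random tensors [12]. Related results on the representability of cones of positive maps and separable matrices are in [13, 14].

On the design side, [15] solves the minimax problem for function values, and [16] finds E-optimal designs for quadratic regression on the cube and the ball. Experiment design for set-membership identification is studied in [17]. Our construction combines [15], the classical use of Markov's inequality along chords of a convex body [18], and spectral sparsification [19].

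*Statement of contributions:* We consider the basis of all monomials of degree at most $D\ge2$, under a mean-square noise bound.

1. We show that informativity for convexity or contraction on the unit ball has no lossless LMI affine in the data matrix if $n\ge4$, or if $n=3$ and $D\ge3$. For convexity of quadratics, such an LMI exists if and only if $n\le3$.
2. For fixed $D$, we show that any family of forms can be realized, approximately, as the dominant uncertainty of a data set. This yields co-NP-hardness, rules out polynomial-time tests with constant loss under the exponential time hypothesis, and gives a polynomial loss for the direct SOS test.
3. We determine the least noise amplification achievable by any experiment in a convex body, up to a factor $O(D^4)$. For fixed $D$, the construction is efficient on the ball and on polytopes given by their vertices. On such polytopes, it leads to a polynomial-time certificate for models of bounded condition number.
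4. We show that one-shot cautious optimization, the central problem of [1], is NP-hard with these bases even when the noise bound may be relaxed by a factor $2^n$.

The negative results are worst-case statements over data sets. We do not show that the exponent of the SOS loss is sharp.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The symmetric $n\times n$ matrices are denoted $\mathbb S^n$, and inequalities between them refer to the semidefinite order. The space $\mathcal P_D$ of polynomials on $\mathbb R^n$ of degree at most $D$ has dimension $k_D=\binom{n+D}{D}$. We set $k=k_D$ and measure distances in $\mathcal P_D$ by the Euclidean norm of the coefficients. A *form* is a homogeneous polynomial. The derivative in direction $v$ is $\partial_v$, and $J$ denotes the Jacobian. Constants $C_D$ depend only on $D$ and may change between occurrences.

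## 2 Problem formulation

Let $b(z)\in\mathbb R^k$ list the monomials of degree at most $D$, and let $\phi^\theta=\theta^\top b$ for $\theta\in\mathbb R^{k\times m}$. An unknown $\hat\phi=\phi^{\hat\theta}$ is measured as $y_i=\hat\phi(z_i)+w_i$ at points $z_1,\dots,z_T$, possibly repeated. These lie in a compact convex set $\mathcal S$ with nonempty interior. The matrices $Y$, $W$, $\Phi$ have columns $y_i$, $w_i$, $b(z_i)$.

**Assumption 1 (Noise model).** For a known $\sigma>0$, the noise satisfies $WW^\top\le\sigma^2TI_m$.

As in [1], the consistent parameters form the set
$$
\Theta=\Big\{\theta\ \Big|\ \begin{bmatrix}I\\ \theta\end{bmatrix}^{\!\top}\! N\begin{bmatrix}I\\ \theta\end{bmatrix}\ge0\Big\},\qquad
N=\begin{bmatrix}\sigma^2TI-YY^\top&Y\Phi^\top\\ \Phi Y^\top&-\Phi\Phi^\top\end{bmatrix}.
$$
If $\Phi$ has full row rank, then $\Theta$ is compact and symmetric about the least-squares estimate $\theta^{\rm lse}$.

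We treat both properties at once, indexed by the order $r$ of the derivative involved:
$$
M^\theta(z)=\begin{cases}\nabla^2\phi^\theta(z)&\text{convexity } (r=2,\ m=1),\\[2pt]
-\tfrac12\big(J\phi^\theta(z)+J\phi^\theta(z)^\top\big)&\text{contraction } (r=1,\ m=n).\end{cases}
$$
The data are *informative* if $M^\theta(z)>0$ for all $\theta\in\Theta$ and $z\in\mathcal S$. We write $M^{\rm lse}$ for $M^{\theta^{\rm lse}}$.

Let $\|p\|_T^2=\frac1T\sum_ip(z_i)^2$. The *noise amplification* of the measurement points is
$$
\Lambda_r=\sup\{|\partial_v^rp(z)| : p\in\mathcal P_D,\ \|p\|_T\le1,\ z\in\mathcal S,\ |v|=1\}.
$$
If the moment matrix $G=\Phi\Phi^\top/T$ is invertible, then
$$
\Lambda_r^2=\max_{z\in\mathcal S,\,|v|=1}K(z,v),\qquad K(z,v)=\partial_v^rb(z)^\top G^{-1}\partial_v^rb(z).\tag{1}
$$

To isolate the effect of uncertainty, we use *reference data*. These have $\mathcal S=\mathbb B$, a matrix $\Phi$ of full row rank, and values $y_i=\frac12|z_i|^2$ for convexity or $y_i=-z_i$ for contraction. For such data, $M^{\rm lse}\equiv I$.

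**Lemma 2.1 (Informativity and noise amplification).**

(i) If $\Phi$ has full row rank, then $\|M^\theta(z)-M^{\rm lse}(z)\|\le\sigma\Lambda_r$ for all $\theta\in\Theta$ and $z\in\mathcal S$.

(ii) If $W=0$, $M^{\hat\theta}\le LI$ on $\mathcal S$, and $\sigma\Lambda_r\ge L$, then the data are not informative.

(iii) Reference data are informative if and only if $\sigma\Lambda_r<1$.

*Proof.* Let $E=(\theta-\theta^{\rm lse})^\top\Phi$. The rows of the least-squares residual are orthogonal to those of $\Phi$, so $EE^\top\le\sigma^2TI$. Hence $\|c^\top(\phi^\theta-\phi^{\rm lse})\|_T\le\sigma$ for every unit vector $c$, which gives (i).

For (ii), pick $p$, $z$ and a unit vector $v$ with $\|p\|_T\le\sigma$ and $\partial_v^rp(z)\ge L$. Take $\phi^\theta=\hat\phi-p$ for convexity and $\phi^\theta=\hat\phi+pv$ for contraction. This model is consistent with the data, and $v^\top M^\theta(z)v\le0$. Statement (iii) follows from (i) and (ii). ∎

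**Problem 1 (Certification with polynomial bases).**

(i) (Lossless tests) Determine when informativity is equivalent to an LMI in $N$.

(ii) (Tractable tests) Bound from below the noise tolerance that efficient tests must give up.

(iii) (Design) Find the smallest $\Lambda_r$ achievable in $\mathcal S$, and experiments for which it is certifiably achieved.

Section 3 deals with (i) and (ii), and Section 4 with (iii). Section 5 applies our construction to cautious optimization.

## 3 Tests on the basis of given data

### 3.1 Lossless linear matrix inequalities

A *spectrahedral shadow* is a linear projection of the solution set of a finite LMI. A *lossless LMI* is a spectrahedral shadow $\mathcal T\subseteq\mathbb S^{m+k}$ with the following property: whenever $\Phi$ has full row rank and $M^{\rm lse}>0$ on $\mathcal S$, the data are informative if and only if $N\in\mathcal T$.

This allows any size and any number of auxiliary variables, and it gives the check of the nominal model for free. It covers the conditions $M-\alpha N\ge0$ of [1, 3], after division by $\alpha>0$. It does not cover tests that depend nonlinearly on $N$, or that multiply $N$ by an unknown polynomial.

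We start with a positive result for convexity with $D=2$. For $P,H\in\mathbb S^n$, let
$$
q_P(H)=(\operatorname{tr}PH)^2-(n-1)\operatorname{tr}(PHPH).
$$
This is quadratic in $P$ and in $H$. Hence there is a linear map $\mathcal M$, with values in $\mathbb S^k$, such that
$$
\theta^\top\mathcal M\big(\operatorname{vech}P\,(\operatorname{vech}P)^\top\big)\theta=q_P(\nabla^2\phi^\theta),
$$
where $\operatorname{vech}P$ lists the distinct entries of $P$.

**Theorem 3.1 (An S-lemma for convexity of quadratics).** Let $D=2$, let $\Phi$ have full row rank, and let $\nabla^2\phi^{\rm lse}>0$. The data are informative for convexity if there is $Z\ge0$ with
$$
\begin{bmatrix}0&0\\0&\mathcal M(Z)\end{bmatrix}-N>0.\tag{2}
$$
If $n\le3$, this condition is also necessary.

*Proof.* The consistent Hessians form a compact ellipsoid $\mathcal H$, possibly a point, with center $\bar H>0$.

For sufficiency, let $H\ge0$ be singular. Then $H^{1/2}PH^{1/2}$ has rank at most $n-1$, so $q_P(H)\le0$ for every $P$ by the Cauchy–Schwarz inequality. Decomposing $Z$ into rank-one terms, (2) shows that a sum of forms $q_P$ is positive on $\mathcal H$. The connected set $\mathcal H$ therefore avoids the boundary of the semidefinite cone. Since it contains $\bar H$, it lies in the interior.

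For necessity, we first find $P$ with $q_P>0$ on $\mathcal H$. If $n\le2$, take $P=I$. Let $n=3$, and write
$$
\max_{H\in\mathcal H}|\operatorname{tr}((H-\bar H)X)|=\sqrt{Q(X)}
$$
for a positive semidefinite quadratic form $Q$ on $\mathbb S^3$. By informativity, the ternary quartic $(v^\top\bar Hv)^2-Q(vv^\top)-\epsilon|v|^4$ is nonnegative for some $\epsilon>0$. By Hilbert's theorem it is a sum of squares. Thus it equals $R(vv^\top)$ for a positive semidefinite quadratic form $R$ on $\mathbb S^3$. The form
$$
\Delta(X)=(\operatorname{tr}\bar HX)^2-Q(X)-R(X)-\epsilon\|X\|_F^2
$$
vanishes on all rank-one matrices, so it is a combination of $2\times2$ minors. That is, $\Delta(X)=\operatorname{tr}(P\operatorname{adj}X)$ for some $P\in\mathbb S^3$.

If $H\in\mathcal H$ and $\operatorname{tr}HX=0$, then $(\operatorname{tr}\bar HX)^2\le Q(X)$. Hence $\Delta$ is negative definite on the five-dimensional space $H^\perp$. In an eigenbasis of $P$, with eigenvalues $\lambda_i$,
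$$
\Delta(X)=\lambda_1(X_{22}X_{33}-X_{23}^2)+\lambda_2(X_{11}X_{33}-X_{13}^2)+\lambda_3(X_{11}X_{22}-X_{12}^2).
$$
The part involving the diagonal entries has a traceless matrix, so it contributes at most two negative eigenvalues. Five negative eigenvalues therefore force $P>0$.

Put $X=P^{1/2}X'P^{1/2}$ and $H'=P^{1/2}HP^{1/2}$. Then
$$
\Delta(X)=\tfrac12\det P\,\big((\operatorname{tr}X')^2-\|X'\|_F^2\big).
$$
This is negative definite on $H'^\perp$, so the orthogonal projection of $I$ onto $H'^\perp$ has norm less than one. That reads $3-(\operatorname{tr}H')^2/\|H'\|_F^2<1$, which is $q_P(H)>0$.

Finally, as $\Phi\Phi^\top>0$, the form $(t,\theta)\mapsto q_P(\nabla^2\phi^\theta)$ is positive at each nonzero vector where the form $N$ is nonnegative. The strict S-lemma (see [3]) gives $\alpha\ge0$ such that subtracting $\alpha N$ makes it positive definite. Evaluating at $(1,0)$ shows that $\alpha>0$, and division by $\alpha$ yields (2). ∎

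In one more dimension, no LMI can replace (2). We use two known facts. The closed convex cone generated by a spectrahedral shadow is again one [20]. By Scheiderer's theorem [10], the cone of nonnegative forms of degree $2D$ in $n$ variables is a spectrahedral shadow only if $n\le2$, $D=1$, or $(n,D)=(3,2)$.

**Theorem 3.2 (Nonexistence of lossless LMIs).** Let $\mathcal S=\mathbb B$. Suppose that $n\ge4$ and $D\ge2$, or that $n=3$ and $D\ge3$. Then there is no lossless LMI for convexity and none for contraction. This holds even if the test only has to be correct on reference data.

*Proof.* We show that the cone of nonnegative forms is a section of a tangent cone of the set of informative data.

*Step 1: an open family of data sets.* Let $\gamma$ be the standard Gaussian expectation, viewed as a functional on $\mathcal P_{2D}$. Let $\mathcal P^0$ consist of the elements of $\mathcal P_{2D}$ without constant term. For $\xi\in\mathcal P^0$, consider the functional $p\mapsto\mathbb E\,p(x+\nabla\xi(x))$ on $\mathcal P^0$, with $x$ standard Gaussian. It depends polynomially on $\xi$. Its derivative at $\xi=0$ is the nondegenerate pairing $\mathbb E\,\nabla p^\top\nabla\xi$.

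Replace the expectation by an average over $T$ independent samples. The coefficients of the resulting polynomial map converge almost surely as $T\to\infty$. The inverse function theorem is stable under $C^1$ perturbations. So there is a $T$ such that every functional near $\gamma$ with value $1$ at the constant $1$ is the average over some $T$ points $x_i$, all in a fixed bounded set.

Let $\mathcal V$ be the space of functionals on $\mathcal P_{2D}$ that vanish on $\mathcal P_{2D-1}$. For small $\beta\in\mathcal V$, realize $\gamma+\beta$ in this way and take reference data at $z_i=x_i/R$. Here $R$ is large, so that $z_i\in\mathbb B$. Both $G$ and $N$ are affine in $\beta$. By (1), $\psi(\beta):=\Lambda_r^2$ is convex.

Set $\sigma^2=1/\psi(0)$. If a lossless LMI exists, then by Lemma 2.1 the set
$$
\mathcal C=\{\beta\in\mathcal V : |\beta|\le\epsilon,\ \psi(\beta)<\psi(0)\}
$$
is a spectrahedral shadow for small $\epsilon>0$.

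*Step 2: the maximizers in (1) at $\beta=0$.* In terms of the Hermite polynomials $\mathrm{He}_\alpha$, let
$$
\chi_{z,v}(x)=R^{r-D}\sum_{|\alpha|\le D}\frac{(\partial_v^r\mathrm{He}_\alpha)(Rz)\,\mathrm{He}_\alpha(x)}{\alpha!}.
$$
Then $R^D\chi_{z,v}$ represents the functional in (1) with respect to the Gaussian inner product. Hence $K(z,v)=R^{2D}\gamma(\chi_{z,v}^2)$, and the derivative of $K(z,v)$ in the direction $\beta$ is $-R^{2D}\beta(\chi_{z,v}^2)$.

If $D=r$, then $\chi_{z,v}$ does not depend on $z$, and all pairs $(z,v)$ are maximizers. Let $D>r$. By orthogonal invariance, $\gamma(\chi_{z,v}^2)$ is, for $|v|=1$, a polynomial in $a=|z|^2$ and $\tau=(z^\top v)^2/|z|^2$. As $R\to\infty$, its coefficients converge to those of
$$
\frac1{D!}\,\partial_s^r\partial_t^r\big((z+sv)^\top(z+tv)\big)^D\Big|_{s=t=0}
=a^{D-r}\sum_{j=0}^{\min(r,D-r)}c_j\tau^j,\qquad c_j>0.
$$
The limit has its unique maximum on $[0,1]^2$ at $(1,1)$, and both partial derivatives are positive there. For large $R$, the maximizers in (1) are therefore exactly the pairs $(\pm v,v)$.

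*Step 3: the tangent cone.* For $\beta\in\mathcal V$, the number $\beta(\chi_{z,v}^2)$ depends only on the part of $\chi_{z,v}$ of degree $D$ in $x$. These parts agree up to sign for $z=v$ and $z=-v$. Their coefficients are polynomials in $v$ of degree at most $D$ with the parity of $D$. So $v\mapsto\beta(\chi_{v,v}^2)$ coincides on the unit sphere with a form $\mathcal A_R\beta$ of degree $2D$.

As $R\to\infty$, the linear map $\mathcal A_R$ converges to
$$
\beta\mapsto\Big(v\mapsto\beta\big((v^\top x)^{2D}\big)\big/((D-r)!)^2\Big).
$$
This is a bijection from $\mathcal V$ to the forms of degree $2D$. Fix $R$ so large that $\mathcal A_R$ is a bijection too.

By Danskin's theorem, $\psi'(0;\beta)=-R^{2D}\min_{|v|=1}(\mathcal A_R\beta)(v)$. Since $\psi$ is convex, a positive multiple of $\beta$ lies in $\mathcal C$ exactly when $\psi'(0;\beta)<0$. Thus $\mathcal A_R$ maps the closed cone generated by $\mathcal C$ onto the cone of nonnegative forms of degree $2D$. This contradicts Scheiderer's theorem. ∎

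**Corollary 3.3 (Quadratic bases).** For $D=2$ and $\mathcal S=\mathbb B$, informativity for convexity has a lossless LMI if and only if $n\le3$.

For a known quadratic, in contrast, convexity is a single LMI in every dimension.

### 3.2 Prescribing the uncertainty

To quantify conservatism, we need data whose uncertainty has a prescribed shape. A polynomial is poorly determined when the measurement points lie near its zero set. A given family of forms need not have common real zeros, so we add slack variables.

Let $P_1,\dots,P_s$ be forms of degree $D$ in $x\in\mathbb R^\ell$ with rational coefficients, and let $\epsilon\in(0,1)$ be rational. Set $n=\ell+sD$ and $z=(x,u)$, where $u$ consists of $s$ blocks of $D$ variables. Define
$$
p_i(z)=P_i(x)-\tfrac\epsilon2u_{i1}\cdots u_{iD},\qquad P=(P_1,\dots,P_s),\qquad \|P\|_\infty=\max_{|x|\le1}|P(x)|.
$$

**Lemma 3.4 (Realization by data).** Fix $D\ge2$. In time polynomial in the bit size of $P$ and $\epsilon$, one can compute rational points in $\mathbb B$ and $\rho>0$, with $\rho^2$ rational, such that $\Phi$ has full row rank and the set $\mathcal E=\{p\in\mathcal P_D:\|p\|_T\le\rho\}$ satisfies:

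(i) $\sum_iy_ip_i\in\mathcal E$ whenever $|y|\le1$;

(ii) $\mathcal E$ is within Hausdorff distance $\epsilon$ of $\{\sum_iy_iP_i:|y|\le1\}$.

*Proof.* Let $\mathcal Q$ be spanned by the monomials in $\mathcal P_D$ other than the $s$ products $u_{i1}\cdots u_{iD}$. Each $p\in\mathcal P_D$ is uniquely of the form $q+\sum_iy_ip_i$ with $q\in\mathcal Q$. Lemma A.1 provides a set $\mathcal Z\subset\mathbb B$ of common zeros of the $p_i$ on which no nonzero element of $\mathcal Q$ vanishes identically.

For each $i$, add the $2^D$ points with block $i$ equal to $\tau(\pm1,\dots,\pm1)$ and all other coordinates zero, where $0<\tau\le1/D$. On these points $p_j=0$ for $j\neq i$, and $p_i$ is $-\epsilon\tau^D/2$ times the product of the signs. Each monomial in $\mathcal Q$ is even in some variable of block $i$, so it is orthogonal to that product. Summing over all $T$ points gives
$$
T\|p\|_T^2=T\|q\|_T^2+2^{D-2}\epsilon^2\tau^{2D}|y|^2.
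$$
Define $\rho$ by $T\rho^2=2^{D-2}\epsilon^2\tau^{2D}$. Full row rank and (i) follow.

Moreover, $p\in\mathcal E$ implies $|y|\le1$ and $\sum_{z\in\mathcal Z}q(z)^2\le T\rho^2$. The left side is a positive definite rational quadratic form in $q$ of polynomial bit size. Hence a value of $\tau$ with polynomial bit size ensures $|q|\le\epsilon/2$. Since $|\sum_iy_i(p_i-P_i)|\le\epsilon/2$, (ii) follows. ∎

Let $\kappa=D!/(D-r)!$. By Banach's theorem on symmetric multilinear forms [21], a form $p$ of degree $D$ satisfies $\max_{z\in\mathbb B,|v|=1}|\partial_v^rp(z)|=\kappa\max_{\mathbb B}|p|$. Each monomial has $|\partial_v^rz^\alpha|\le D^2$ for such $z$ and $v$. The points of Lemma 3.4 therefore satisfy
$$
\big|\,\rho\Lambda_r-\kappa\|P\|_\infty\big|\le D^2\sqrt k\,\epsilon.\tag{3}
$$

### 3.3 Conservatism of tractable tests

A test has *loss* $A\ge1$ if it accepts only informative data, and accepts all data that remain informative when $\sigma$ is replaced by $A\sigma$.

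For reference data, (1) and Lemma 2.1 lead to the *direct SOS test of degree $d$*. It asks for an identity
$$
1-\sigma^2K(z,v)=\eta+s_0+s_1(1-|z|^2)+s_2(1-|v|^2),\tag{4}
$$
where $\eta>0$, the polynomials $s_0,s_1$ in $(z,v)$ are sums of squares, $s_2$ is any polynomial, and all terms have degree at most $d$.

We use the following results.

- **(F1)** [22] A graph with edge set $E$ and clique number $\omega$ has $\max_{|x|=1}\sum_{ij\in E}x_i^2x_j^2=\frac12(1-1/\omega)$.
- **(F2)** [11] Under the exponential time hypothesis (ETH), no polynomial-time algorithm approximates $\max_{|x|=1}\sum_i(a_i^\top x)^4$ within a constant factor.
- **(F3)** [12] Let $\mathsf A$ be a tensor of fixed order $j\ge3$ on $\mathbb R^\ell$ with independent uniform $\pm1$ entries. For small $\varepsilon>0$ there is $c>0$ such that, for large $\ell$, the SOS relaxation of degree $\ell^c$ of $\max_{|x|=1}\langle\mathsf A,x^{\otimes j}\rangle$ has expected value at least $\ell^{j/4-\varepsilon}$.

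**Theorem 3.5 (Conservatism for given data).** Fix $D\ge2$. The following hold for both convexity and contraction, already for reference data.

(i) Deciding informativity is co-NP-hard.

(ii) Under ETH, no polynomial-time test has constant loss.

(iii) For each $\varepsilon>0$ there is $c>0$ with the following property. For all large $n$, some data remain informative when $\sigma$ is multiplied by $n^{(D-1)/4-\varepsilon}$, and yet fail the test (4) for every $d\le n^c$.

*Proof.* Let $c_0=\max_{0\le a\le1}a^{D-2}(1-a)^2$.

For (i), take a graph on $\ell-1$ vertices and the forms $x_0^{D-2}x_ix_j$, $ij\in E$. By (F1), $\|P\|_\infty^2=\frac{c_0}2(1-1/\omega)$. Different clique numbers give values at least $c_0/(2\ell^2)$ apart. By (3) with $\epsilon$ inverse polynomial, for any given $\omega_0$ we can choose a rational $\sigma^2$ such that $\sigma\Lambda_r<1$ exactly when $\omega\le\omega_0$.

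For (ii), take the forms $x_0^{D-2}(a_i^\top x)^2$. Then $\|P\|_\infty^2$ is $c_0$ times the quantity in (F2). Run a test with loss $A$ for polynomially many values $\sigma=2^j\rho$, $j\in\mathbb Z$. This determines $\rho\Lambda_r$ within a factor $2A$. By (3) with $\epsilon$ exponentially small, it determines $\|P\|_\infty$ within a constant factor.

For (iii), let $\ell=s=\lfloor n/(D+1)\rfloor$, adding unused $x$-variables to reach dimension $n$. Take $\mathsf A$ of order $D+1$, and let $P_i$ be the form defined by its $i$th slice. Thus $\langle\mathsf A,x^{\otimes(D+1)}\rangle=\sum_ix_iP_i(x)$.

Hoeffding's inequality and a net argument give $\|P\|_\infty\le C_D\sqrt\ell$ except with probability $e^{-\ell}$. The SOS value is always bounded by a polynomial in $\ell$. By (F3), we can thus fix $\mathsf A$ for which $\|P\|_\infty\le C_D\sqrt\ell$ and the SOS value, at degree $n^c$ for some $c>0$, exceeds $\lambda:=\ell^{(D+1)/4-\varepsilon/2}$.

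Apply Lemma 3.4 with $\epsilon=1/(D^2k)$, and set $\sigma=\rho/(\kappa\lambda)$. By (3), $\sigma\Lambda_r\le C_D\sqrt\ell/\lambda$. This gives the claimed informativity for large $n$.

Suppose that (4) holds. By Lemma 3.4(i), $\rho^2K-\sum_i(\partial_v^rp_i)^2$ is a positive semidefinite quadratic form in $\partial_v^rb(z)$, and hence a sum of squares. Substitute $z=v=(x,0)$, which turns $\partial_v^rp_i(z)$ into $\kappa P_i(x)$. It follows that $\lambda^2-|P(x)|^2$ is a sum of squares plus a multiple of $1-|x|^2$, with degrees at most $\max(d,2D)$. Now
$$
2\lambda\Big(\lambda-\sum_ix_iP_i\Big)=\sum_i(\lambda x_i-P_i)^2+(\lambda^2-|P|^2)+\lambda^2(1-|x|^2).
$$
This bounds the SOS value of the tensor by $\lambda$, a contradiction. ∎

## 4 Design of the measurements

We now choose the measurement points. The relevant size of the domain turns out to be $w=w(\mathcal S)$, defined by
$$
w^2=\max_\pi\lambda_{\min}(\operatorname{Cov}\pi),
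$$
where $\pi$ ranges over the probability distributions on $\mathcal S$. By Carathéodory's theorem, finitely supported distributions suffice. We call these *designs*.

### 4.1 Least noise amplification

We first show how to convert a design for function values into one for derivatives. Let $0=t_0<\dots<t_D=1$ be the extremal points of the Chebyshev polynomial of degree $D$ on $[0,1]$. Lagrange interpolation gives $q'(0)=\sum_j\omega_jq(t_j)$ for univariate $q$ of degree at most $D$. The weights alternate in sign, so evaluation at the Chebyshev polynomial shows $\sum_j|\omega_j|=2D^2$. If $t$ takes the value $t_j$ with probability $|\omega_j|/(2D^2)$, then
$$
q'(0)^2\le4D^4\,\mathbb E\,q(t)^2.\tag{5}
$$
For designs $\nu$ and $\pi$, let $\mathsf C_\pi\nu$ be the distribution of $x+t(y-x)$, where $x\sim\nu$, $y\sim\pi$ and $t$ are independent. It is a design because $\mathcal S$ is convex.

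**Lemma 4.1 (Derivatives from chords).** Let $\Sigma=\operatorname{Cov}\pi$ and $\nabla_\Sigma=\Sigma^{1/2}\nabla$. For $p\in\mathcal P_D$ and $j\ge0$,
$$
\int\|\nabla_\Sigma^jp\|_F^2\,d\nu\le(4D^4)^j\int p^2\,d(\mathsf C_\pi^j\nu).
$$

*Proof.* For each $x$, we have $|\nabla_\Sigma p(x)|^2\le\mathbb E_y(\nabla p(x)^\top(y-x))^2$. Applying (5) along the chord from $x$ to $y$ proves the case $j=1$. The general case follows by induction, applying this to each entry of $\nabla_\Sigma^{j-1}p$. ∎

**Theorem 4.2 (Near-optimal experiments).** Let $D\ge2$ and $r\in\{1,2\}$.

(i) Every finite collection of points in $\mathcal S$ has
$$\Lambda_r\ge\frac{\sqrt{k_{D-r}}}{(2w)^r}.$$

(ii) There are $T\le8k$ points in $\mathcal S$ with
$$\Lambda_r\le5\,(2D^2)^r\,\frac{\sqrt{k_{D-r}}}{w^r}.$$

(iii) Fix $D$. Suppose that $\mathcal S=\mathbb B$, or that $\mathcal S=\operatorname{conv}\mathcal F$ for a given finite rational set $\mathcal F$. With polynomially many arithmetic operations, one can compute $T\le8k$ points in $\mathcal S$ and a number $\bar\Lambda$ such that
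$$\Lambda_r\le\bar\Lambda\le C_D\sqrt{k_{D-r}}\,/w^r.$$

*Proof.* (i) The function $\operatorname{tr}(X\operatorname{Cov}\pi)$ is linear in $X$ and concave in $\pi$. By the minimax theorem, some $X\ge0$ with trace one satisfies $\operatorname{tr}(X\operatorname{Cov}\pi)\le w^2$ for all $\pi$. Uniform distributions on two points then give
$$
(x-z)^\top X(x-z)\le4w^2\qquad\text{for all }x,z\in\mathcal S.
$$

There are $z\in\mathcal S$ and $q\in\mathcal P_{D-r}$ with $q(z)=1$ and $\|q\|_T^2\le1/k_{D-r}$. This is clear if a nonzero element of $\mathcal P_{D-r}$ vanishes at all measurement points. Otherwise, take a basis $q_j$ of $\mathcal P_{D-r}$ that is orthonormal for $\|\cdot\|_T$. The function $\sum_jq_j^2$ has average $k_{D-r}$ over the measurement points. Pick a point $z$ where it is at least this average, and normalize $\sum_jq_j(z)q_j$.

Let $p_v(x)=q(x)(v^\top(x-z))^r$. Its $r$th derivative at $z$ in the direction $v/|v|$ is $r!\,|v|^r$, so $r!\,|v|^r\le\Lambda_r\|p_v\|_T$. Square this and average over a centered Gaussian $v$ with covariance $X$. Since $\mathbb E|v|^{2r}\ge1$,
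$$
(r!)^2\le\Lambda_r^2\,(2r-1)!!\,(4w^2)^r/k_{D-r}.
$$
As $(2r-1)!!\le(r!)^2$ for $r=1,2$, this proves (i).

(ii) Suppose that a design $\nu$ satisfies
$$
\max_{\mathcal S}q^2\le A\int q^2\,d\nu\qquad\text{for all }q\in\mathcal P_{D-r}.\tag{6}
$$
Let $\pi$ attain $w$. Apply (6) to the entries of $\nabla^rp$, and then use Lemma 4.1. This gives
$$
\max_{\mathcal S}\|\nabla^rp\|_F^2\le A\,(4D^4/w^2)^r\int p^2\,d(\mathsf C_\pi^r\nu).\tag{7}
$$

Let $G_0$ be the moment matrix of $\mathsf C_\pi^r\nu$. By [19], one can efficiently reweight at most $4k$ of its points so that the new moment matrix lies between $G_0$ and $9G_0$. Because $1\in\mathcal P_D$, the new weights sum to at most $9$. Normalize them to probabilities $\lambda_i$, and measure $\lceil4k\lambda_i\rceil$ times at the $i$th point. Then $T\le8k$ and $G\ge G_0/18$. By (7),
$$
\Lambda_r\le\sqrt{18A}\,(2D^2/w)^r.\tag{8}
$$
The Kiefer–Wolfowitz theorem [15] gives (6) with $A=k_{D-r}$, which proves (ii).

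(iii) Let $\mathcal S=\operatorname{conv}\mathcal F$. Replacing a point by a random vertex with that point as its mean can only increase the covariance. Hence a semidefinite program over the weights on $\mathcal F$ gives $\pi$ with $\operatorname{Cov}\pi\ge w^2I/2$.

Khachiyan's algorithm [23] gives a design $\pi_0$, with mean $c$ and covariance $\Gamma$, such that $(z-c)^\top\Gamma^{-1}(z-c)\le2n+1$ on $\mathcal S$. If instead $\mathcal S=\mathbb B$, the uniform distribution on $\{\pm e_i\}$ serves as both $\pi$ and $\pi_0$.

Let $\nu$ be the average of the designs $\mathsf C_{\pi_0}^j\delta_c$ for $0\le j\le D-r$, where $\delta_c$ is the point mass at $c$. For $q\in\mathcal P_{D-r}$ and $z\in\mathcal S$, Taylor's formula and Lemma 4.1 give
$$
|q(z)|\le\sum_{j=0}^{D-r}\frac{(2n+1)^{j/2}}{j!}\|\nabla_\Gamma^jq(c)\|_F\le C_D\,n^{(D-r)/2}\Big(\int q^2d\nu\Big)^{1/2}.
$$
So (6) holds with an explicit $A\le C_Dk_{D-r}$. All designs involved have support of polynomial size. Take for $\bar\Lambda$ the right side of (8), with $w^2$ replaced by $\lambda_{\min}(\operatorname{Cov}\pi)$. ∎

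### 4.2 Noise thresholds and certificates

Theorem 4.2 identifies the largest noise level at which either property can be certified.

**Corollary 4.3 (Noise threshold).** Suppose that $\mu I\le M^{\hat\theta}\le LI$ on $\mathcal S$, with $\mu>0$.

(i) If $\sigma\ge L(2w)^r/\sqrt{k_{D-r}}$, then no finite experiment in $\mathcal S$, adaptive or not, is informative for every admissible noise realization.

(ii) If $\sigma<\mu w^r/\big(10(2D^2)^r\sqrt{k_{D-r}}\big)$, then the points of Theorem 4.2(ii) are informative for every admissible noise realization.

*Proof.* For (i), run the experiment with zero noise, and apply Theorem 4.2(i) and Lemma 2.1(ii). For (ii), two applications of Lemma 2.1(i) give $M^\theta\ge(\mu-2\sigma\Lambda_r)I>0$ for all $\theta\in\Theta$. ∎

**Example 1 (Cube and ball).** The cube $[-1,1]^n$ has $w=1$, attained by independent signs. For fixed $D$, $\mu$ and $L$, the threshold has order $n^{-(D-2)/2}$ for convexity and $n^{-(D-1)/2}$ for contraction. In particular, convexity of a quadratic can be certified at a noise level independent of $n$. The unit ball has $w^2=1/n$, and both thresholds have order $n^{-D/2}$. •

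With the points of Theorem 4.2(iii), informativity is certified by the inequality $M^{\rm lse}>\sigma\bar\Lambda I$ on $\mathcal S$. This involves a single known model. On polytopes it can be checked with Bernstein coefficients, as follows.

Let $e=D-r$. Let $\tilde M(x_1,\dots,x_e)$ be the symmetric function, affine in each argument, with $\tilde M(z,\dots,z)=M^{\rm lse}(z)$. For $h\ge\max(e,1)$ and $x=(x_1,\dots,x_h)\in\mathcal F^h$, let $M_h(x)$ be the average of $\tilde M$ over all choices of $e$ distinct indices.

**Proposition 4.4 (A polynomial-time certificate).** Let $\mathcal S=\operatorname{conv}\mathcal F$, and use the points of Theorem 4.2(iii). The data are informative if
$$
M_h(x)>\sigma\bar\Lambda I\qquad\text{for all }x\in\mathcal F^h.\tag{9}
$$
Conversely, suppose that $\mu I\le M^{\hat\theta}\le LI$ on $\mathcal S$, that $\sigma\bar\Lambda\le\mu/3$, and that $h\ge C_DL/\mu$. Then (9) holds for every admissible noise realization.

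*Proof.* Given $z\in\mathcal S$, draw $x_1,\dots,x_h$ independently from a distribution on $\mathcal F$ with mean $z$. Then $\mathbb E\,M_h(x)=M^{\rm lse}(z)$. So (9) and Lemma 2.1(i) imply informativity.

For the converse, Lemma 2.1(i) gives $\frac23\mu I\le M^{\rm lse}\le2LI$ on $\mathcal S$. Equivalence of norms for polynomials of degree $e$ on a simplex with $e$ vertices gives $\|\tilde M\|\le C_DL$ on $\mathcal S^e$. The value of $M^{\rm lse}$ at the mean of $x_1,\dots,x_h$ is the average of $\tilde M$ over indices drawn with replacement. An index repeats with probability at most $e^2/(2h)$. Hence $M_h(x)\ge(\frac23\mu-C_DL/h)I$, which exceeds $\frac13\mu I$ for $h$ as stated. ∎

For fixed $D$ and $L/\mu$, the test (9) consists of polynomially many eigenvalue computations. By Corollary 4.3(i), the noise it tolerates is within a constant factor of what any experiment and any test can guarantee.

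**Remark 4.5 (Measuring instead of computing).** Consider convexity with $D=2$, where $\Lambda_2$ does not depend on the domain. Suppose that some given points have amplification $\Lambda_2$. By Theorem 3.5, under ETH this number cannot in general be approximated efficiently within a constant factor. Now apply Theorem 4.2 to the convex hull of the points. It yields $O(n^2)$ new measurements in that hull with a certified bound $\bar\Lambda\le C\Lambda_2$, where $C$ is an absolute constant. The test is then $\lambda_{\min}(\nabla^2\phi^{\rm lse})>\sigma\bar\Lambda$. •

## 5 Application to cautious optimization

For $m=1$, the worst-case bound of [1] is $g(z;\Theta)=\sup_{\theta\in\Theta}\phi^\theta(z)$. The data are *informative for $\delta$-suboptimization* on $\mathbb B$ if $g(z;\Theta)\le\delta$ for some $z\in\mathbb B$. Although $g$ has a closed form [1], this property is hard to decide in a strong sense.

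**Theorem 5.1 (Hardness of one-shot cautious optimization).** Fix $D\ge2$. Given data, $\sigma$ and $\delta$, it is NP-hard to distinguish the following cases:

(a) the data are informative for $\delta$-suboptimization on $\mathbb B$ with noise bound $2^n\sigma$;

(b) they are not informative for $\delta$-suboptimization on $\mathbb B$ with noise bound $\sigma$.

This holds even if $\Phi$ has full row rank and the measurements are exact samples of a linear function.

*Proof.* We reduce from the partition problem: given integers $a_1,\dots,a_{\ell-1}$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. In the variables $x_0,\dots,x_{\ell-1}$, take the forms
$$
x_0^{D-2}(x_j^2-x_0^2)\quad(1\le j<\ell),\qquad x_0^{D-1}\textstyle\sum_ja_jx_j.
$$
Set $t=1/\ell$ and $\zeta=(t/2)^D/(1+\sum_j|a_j|)$. Apply Lemma 3.4 with $\epsilon=t\zeta/(6\cdot2^nk)$. Use exact samples of $-x_0$, and let $\sigma=3\rho/\zeta$ and $\delta=-t/2$.

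With noise bound $\sigma'$, we have $g(z;\Theta)=-x_0+\sigma'U(z)$, where $U(z)=\sup\{p(z):\|p\|_T\le1\}$. Lemma 3.4(ii) gives $\big|\rho U(z)-|P(x)|\big|\le\sqrt k\,\epsilon$ on $\mathbb B$.

Suppose a partition exists. Take $x_0=t$, $x_j=\pm t$ with the corresponding signs, and $u=0$. Then $z\in\mathbb B$ and $P(x)=0$. For $\sigma'=2^n\sigma$, this gives $g(z;\Theta)\le-t+3\cdot2^n\sqrt k\,\epsilon/\zeta\le\delta$. So (a) holds.

Suppose no partition exists, and that $g(z;\Theta)\le\delta$ for $\sigma'=\sigma$ and some $z\in\mathbb B$. Then $x_0\ge t/2$. Put $\xi_j=x_j/x_0$, and let $\varsigma_j\in\{\pm1\}$ be nearest to $\xi_j$. Since $|\xi_j-\varsigma_j|\le|\xi_j^2-1|$,
$$
1\le\Big|\sum_ja_j\varsigma_j\Big|\le\Big(1+\sum_j|a_j|\Big)\frac{|P(x)|}{x_0^D}.
$$
Thus $|P(x)|\ge\zeta$, and so $\rho U(z)\ge\zeta/2$. Then $g(z;\Theta)\ge-1+\frac32>\delta$, a contradiction. So (b) holds. ∎

A structural hypothesis, such as the convexity assumed in [1], is therefore needed for efficient cautious optimization unless P = NP.

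## 6 Conclusions

We have shown that the lossless LMIs of linear data-driven control have no counterpart for convexity or contraction with polynomial bases on the ball, outside a short list of low-dimensional cases. For convexity of quadratics, the boundary lies exactly between three and four variables. On worst-case data, even approximate certification is difficult, although the nominal model is trivial. Designed measurements behave differently. Their least noise amplification has a simple geometric description, up to a factor independent of the dimension. On the ball and on polytopes given by their vertices, for fixed degree, that amplification is attained up to a constant with an explicit bound.

Several questions remain. We have not classified lossless LMIs for $n\le2$ and higher degrees, or for contraction of quadratic vector fields with $n\le3$. The exact worst-case loss of SOS tests and the sharp dependence on $D$ in Theorem 4.2 are open. It would also be useful to know which experiments are possible when the measurement points must lie on trajectories of the unknown system.

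## A Interpolation on the common zero set

We keep the notation of Section 3.2.

**Lemma A.1 (Interpolation points).** For fixed $D\ge2$, one can compute in polynomial time a set $\mathcal Z\subset\mathbb B$ of rational common zeros of $p_1,\dots,p_s$ such that only $q=0$ in $\mathcal Q$ vanishes on all of $\mathcal Z$.

*Proof.* Let $\mathcal U$ be spanned by the monomials of degree at most $D$ in $u_1,\dots,u_D$, other than $u_1\cdots u_D$. For rational $c$, we first give a set $\mathcal G(c)$ of at most $C_D$ rational solutions of $u_1\cdots u_D=c$ on which evaluation is injective on $\mathcal U$.

- If $c\ne0$, let $u_2,\dots,u_D$ range over $\{1,\dots,2D+1\}$ and solve for $u_1$. The monomials of $\mathcal U$ become nonzero multiples of distinct Laurent monomials with exponents in $[-D,D]$. These are linearly independent on the grid.
- If $c=0$, take the points of $\{0,\dots,D\}^D$ that have a zero coordinate. A polynomial of degree at most $D$ that vanishes there vanishes on each coordinate hyperplane. It is then a multiple of $u_1\cdots u_D$.

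Let $\mathcal X$ consist of the $x\in\mathbb N^\ell$ whose coordinates sum to at most $D$. No nonzero polynomial in $x$ of degree at most $D$ vanishes on $\mathcal X$. For $x\in\mathcal X$, put $\mathcal G_i=\mathcal G(2P_i(x)/\epsilon)$ and fix a base point in each $\mathcal G_i$. Include in $\mathcal Z$ every $(x,u)$ with $u\in\prod_i\mathcal G_i$ for which at most $D$ blocks differ from their base points. These are polynomially many common zeros of the $p_i$.

Suppose that $q\in\mathcal Q$ vanishes on $\mathcal Z$, and fix $x\in\mathcal X$. Each monomial of $q$ involves at most $D$ blocks. Hence mixed differences of $q(x,\cdot)$ in $D+1$ distinct blocks are zero. By induction on the number of blocks that differ from their base points, $q(x,\cdot)$ vanishes on all of $\prod_i\mathcal G_i$. It belongs to the $s$-fold tensor product of $\mathcal U$, so it is the zero polynomial. As this holds for every $x\in\mathcal X$, we conclude that $q=0$.

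Finally, the $p_i$ are forms and $\mathcal Q$ is invariant under dilations. We may therefore scale $\mathcal Z$ into $\mathbb B$. ∎
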